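\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Tight accuracy bounds for grid-based line routing of distance-limited drones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight accuracy bounds for grid-based line routing}
\institute{}
\maketitle

\begin{abstract}
A segment (barrier) is to be covered by at most $n$ drones placed in given depots. Every drone returns to its own depot after a path of length at most $q$, and the total length of the paths must be minimal. Erzin and Shadrina solve this problem by dynamic programming when each drone covers a length of at least $\delta$ and the zones of different depots meet on a grid with step $\delta$. They leave the accuracy of this discretization open.

We determine the accuracy for $\delta/q\to0$, assuming that the discretized problem is feasible. The worst-case ratio of its optimum to the true optimum tends to exactly $2$ for a limited number of drones, and to exactly $7/4$ for an unlimited number. If the instance is fixed first and then $\delta\to0$, the worst upper limits of the ratio are exactly $2$ and $3/2$. Thus a small step does not by itself give an approximation scheme, even for three depots and four drones. We also show that, without a grid, a feasible limit on the number of drones increases the optimum by a factor of at most $3/2$, and that this factor is tight.
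\end{abstract}

\section{Introduction}
In barrier coverage problems, a road, a pipeline or a border is modeled by a line segment that must be monitored by mobile devices. In the classical MinSum problem, sensors move to permanent positions on the segment, and their total displacement is minimized \cite{Czyzowicz}. We consider the routing version, in which a \emph{drone} inspects a part of the barrier by flying along it and must return to its depot before its battery runs out.

Since a drone may enter and leave the barrier anywhere, the problem is continuous. Bereg et al.\ \cite{Bereg} solve it in polynomial time for one depot, even if the barrier consists of several collinear segments. Minimizing the makespan of two drones in that setting is strongly NP-hard \cite{Diaz}. In more general drone arc routing problems, it is usual to allow only finitely many entry and exit points \cite{Campbell}.

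The case of a barrier of length $L$ and $m$ depots was studied by Erzin and Shadrina \cite{ES,ES2}. In \cite{ES}, the segment served by each depot has integer endpoints, and each drone covers a length of at least 1. Algorithm $A_1$ of that paper solves this problem for an unlimited number of drones in $O(mL^2)$ time, including preprocessing. If the result has more than $n$ drones, the $O(mnL^2)$-time algorithm $A_2$ is applied. By scaling, the unit can be replaced with a step $\delta$. The authors note that the solutions are only approximate for the continuous problem, and they propose to estimate the accuracy for a step $\delta$ and to develop an FPTAS. We are not aware of any earlier estimate of this accuracy.

\subsection{Our Contribution}
We give lower bounds on the error of the discretization and prove that they are asymptotically tight. The upper bounds assume that the restricted problem in question is feasible and, when there is a grid, that $q>4\delta$.

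\begin{enumerate}
\item For a limited number of drones, the ratio of the grid optimum to the true optimum is at most $2q/(q-4\delta)$. For every $\varepsilon>0$, there is one instance with three depots and four drones on which it exceeds $2-\varepsilon$ for arbitrarily small steps (Theorems \ref{t1} and \ref{t3}).
\item For an unlimited number of drones, the worst-case ratio is $7/4\pm O(\delta/q)$ (Theorems \ref{t2} and \ref{t4}).
\item For an unlimited number of drones and a fixed instance, the upper limit of the ratio as $\delta\to0$ is at most $3/2$, and this constant cannot be reduced (Theorems \ref{t1} and \ref{t5}).
\item In the continuous problem, limiting the number of drones increases the optimum by a factor of at most $3/2$. This is also tight (Theorems \ref{t1} and \ref{t3}).
\end{enumerate}

The upper bound in item 1 holds even against the continuous optimum with unlimited drones. So, for small $\delta/q$, the grid alone can cost a factor of $7/4$, the limit on drones alone can cost $3/2$, and the two together can cost $2$ but no more. The lower bounds concern the optimum of the discretized problem, so they apply to every algorithm for it.

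Section 2 states the problem and its grid versions. Section 3 contains the examples, and Section 4 the matching upper bounds. Concluding remarks are in Section 5.

\section{Problem Formulation}
The barrier is the segment $[0,L]$ of the horizontal axis, and the depots are points $d_i=(x_i,y_i)$ with $y_i\ge0$ and distinct abscissas. Let $r_i(z)=\sqrt{(z-x_i)^2+y_i^2}$. A drone of depot $i$ that covers $[a,b]$ has \emph{cost} (path length)
$$
p_i(a,b)=r_i(a)+(b-a)+r_i(b).
$$
The segment $[a,b]$ is \emph{feasible} for this depot if $p_i(a,b)\le q$. We drop the index when the depot is clear.

\begin{definition}
A \emph{cover} of a segment by $N$ drones is a partition of it by points $z_0<z_1<\dots<z_N$, with each part $[z_{j-1},z_j]$ assigned to a depot for which it is feasible. Its cost is the sum of the costs of the drones.
\end{definition}

\noindent\textbf{\underline{Problem MinSum.} Find a cover of $[0,L]$ by at most $n$ drones that has the least cost.}

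\medskip
Let $\delta>0$ be such that $L/\delta$ is an integer. The multiples of $\delta$ are called \emph{nodes}. A \emph{grid segment} is a subsegment of the barrier whose endpoints are nodes, and a \emph{cell} is a grid segment of length $\delta$.

\begin{definition}
A cover of a grid segment is a \emph{grid cover} if drones of different depots meet only at nodes. A grid cover is \emph{proper} if each drone covers a length of at least $\delta$. A \emph{zone} is a maximal segment served by one depot.
\end{definition}

Drones of the same depot may meet anywhere. Let $F(n)$, $G_\delta(n)$ and $H_\delta(n)$ be the infima of the costs of covers, grid covers and proper covers of the barrier by at most $n$ drones. The value is $+\infty$ if there is no such cover. We omit the argument when the number of drones is unlimited. Clearly,
$$
F\le F(n)\le G_\delta(n)\le H_\delta(n).
$$
The optimum sought in \cite{ES} lies between $G_\delta(n)$ and $H_\delta(n)$, depending on how strictly the minimum covered length is enforced. We prove the lower bounds for $G_\delta$ and the upper bounds for $H_\delta$, so this choice does not matter.

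Algorithm $A_2$ also requires the zones to follow the order of the depots, which does not change these values. Indeed, let a zone of depot $j$ be followed at $z$ by a zone of depot $i$, where $x_i<x_j$. The function $r_i^2-r_j^2$ is increasing, so $r_i\le r_j$ to the left of $z$ or $r_j\le r_i$ to the right of $z$. Hence one of these depots can take over all drones of both zones at no extra cost.

\begin{lemma}\label{l1}
For a depot $(x,y)$, the following hold.
\begin{enumerate}
\item[(a)] The function $p$ is convex, and it is strictly convex if $y>0$.
\item[(b)] Extending a segment by a length $t>0$ increases $p$ by an amount in $[0,2t]$. The amount is positive if $y>0$.
\item[(c)] We have $p(a,b)\ge2r(z)$ for $z\in[a,b]$. Also $p(a,b)\ge2(b-a)$, with equality if the depot lies on $[a,b]$.
\item[(d)] For segments of a given length, $p$ is a nondecreasing function of the distance between the midpoint and $x$.
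\end{enumerate}
\end{lemma}
\begin{proof}
The function $r$ is convex, 1-Lipschitz and symmetric about $x$. If $y>0$, it is strictly convex and $|r'|<1$. This gives (a), (b) and (d). Part (c) is the triangle inequality.\qed
\end{proof}

We will also use the estimates
\begin{equation}\label{e1}
0\le r''=\frac{y^2}{r^3}\le\frac1r\quad(r>0),\qquad r(z)\le y+\frac{(z-x)^2}{2y}\quad(y>0).
\end{equation}

\section{Lower Bounds}
\subsection{Three Depots}
Like the illustration in \cite{ES}, our first example has two outer depots and a remote middle depot. We make the regions reachable from the outer depots touch at a point that is not a node.

\begin{theorem}\label{t1}
Let $q\ge8$ be an even integer and let $t\ge1$ be an integer.
\begin{enumerate}
\item[(a)] There is an instance with $3t$ depots and rational data in which $F(4t)=F=2t(q+3)$ and, for every $\delta=1/k$ with odd $k$,
$$
G_\delta(4t)=H_\delta(4t)=4tq,\qquad G_\delta\ge t(3q+2).
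$$
\item[(b)] There is an instance with $3t$ depots in which $F=2t(q+3)$ and $F(3t)=3tq$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $M=q+3$, $c=M/2$ and $y=q(q-3)/(2q-3)$. Take $t$ copies, placed end to end, of the segment $[0,M]$ with depots
$$
(3/2,\,0),\qquad(c,\,y),\qquad(M-3/2,\,0).
$$
The outer depots are at distance $q/2$ from the point $c$. The value of $y$ is chosen so that the middle depot has $p(c-3/2,c)=p(c,c+3/2)=q$.

Cut each copy at $3/2$, $c$ and $M-3/2$, and give two parts to each outer depot. This cover has $4t$ drones and cost $2tM$. It is optimal by Lemma \ref{l1}(c).

Since $k$ and $M$ are odd, the center $c$ of each copy is the midpoint of a cell, which we call \emph{central}. In a grid cover, a cell is served by one depot. Only the middle depot of the copy reaches points on both sides of $c$, so it must serve the central cell.

A drone of a middle depot covers a length $\ell\le q-2y=3q/(2q-3)\le2$. Its cost is therefore at least $2y+\ell\ge2\ell+q-4$. Every other drone costs at least twice the length it covers. Hence $G_\delta\ge2tM+t(q-4)=t(3q+2)$.

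Now let $w_0<\dots<w_{4t}$ be the ends of the copies together with the points $c-3/2$, $c$, $c+3/2$ of each copy. Give the parts of length $q/2$ to the outer depots lying on them, and the parts of length $3/2$ to the middle depots. Different depots meet only at integers, so this is a proper cover of cost $4tq$.

Consider any grid cover $z_0<\dots<z_N$ with $N\le4t$. We show by induction that $z_j\le w_j$. If $z_{j-1}\le w_{j-1}$ and $z_j>w_j$, then the segment of drone $j$ strictly contains $[w_{j-1},w_j]$. If $w_j-w_{j-1}=q/2$, this contradicts Lemma \ref{l1}(c). Otherwise the drone covers half of a central cell, so it belongs to the middle depot, and we get a contradiction with Lemma \ref{l1}(b).

It follows that $N=4t$. By symmetry $z_j\ge w_j$, so $z_j=w_j$ for all $j$. The same two cases show that every drone costs $q$.

(b) Take $y=\frac12\sqrt{q^2-6q}$ instead, so that the middle depot has $p(c-3/2,c+3/2)=q$. Still $F=2tM$. Remove the centers from the sequence $(w_j)$. The remaining points define a cover by $3t$ drones. Any drone whose segment contains $[c-3/2,c+3/2]$ belongs to the middle depot. The induction above therefore applies to every cover by at most $3t$ drones, and gives $F(3t)=3tq$.\qed
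\end{proof}

As $q$ grows, $G_\delta(4t)/F(4t)$ tends to $2$. The lower bound on $G_\delta/F$ and the ratio $F(3t)/F$ both tend to $3/2$. If the middle depots in (a) are deleted, then $F(4t)$ is unchanged, but no grid cover exists for these steps. Upper bounds must therefore assume feasibility.

\subsection{Illustration}
Let $q=140$, $t=1$ and $n=4$. Then $L=143$, and the depots are $(1.5,0)$, $(71.5,19180/277)$ and $(141.5,0)$. An optimal cover has inner points $1.5$, $71.5$, $141.5$ and costs $3+140+140+3=286$. For each of the steps $1,1/3,1/5,\dots$, the only grid cover by at most four drones has inner points $70$, $71.5$, $73$. It costs $4\cdot140=560$, an error of more than $95\%$.

\subsection{Five Depots}
For an unlimited number of drones, the bound $3/2$ can be exceeded by adapting the instance to the step. In the next example, four drones of cost about $q$ have to be replaced by seven.

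\begin{theorem}\label{t2}
For every $q\ge1000$, there are instances with arbitrarily long barriers in which $H_1<\infty$ and $G_1\ge(7/4-56/q)F$.
\end{theorem}
\begin{proof}
We shift the coordinates by an integer, so that the critical part of the barrier is $[0,5]$.

\emph{Construction.} Move a depot along the upper half of the hyperbola branch $r(3)-r(0)=1$. On this branch $x\le1$ and $p(0,2)=p(2,3)$. The common value is $4$ at the vertex $(1,0)$ and tends to infinity, so it equals $q$ at some point with $y>0$. The pair $(1,5/2)$ is the average of the pairs $(0,2)$ and $(2,3)$. By strict convexity, $p(1,5/2)<q$ at this point. Raise the depot slightly and call it $d_2$. For some $\eta\in(0,1)$, we then have
\begin{equation}\label{e2}
p_2(0,2)>q,\qquad p_2(2,3)>q,\qquad p_2(1-\eta,5/2)\le q.
\end{equation}
Raising the depot does not change $r(3)^2-r(0)^2$, so $0<r_2(3)-r_2(0)<1$.

Put $d_1=(1-\eta-q/2,\,0)$ and $d_3=(5/2,\,(q-1.1)/2)$. Let $d_4$ and $d_5$ be the mirror images of $d_2$ and $d_1$ in the line $x=5/2$. The barrier is $[-K,K+5]$, where $K$ is the integer with $1\le x_1+K<2$. Its length satisfies $L<q+9$.

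Cut the barrier at $x_1$, $1-\eta$, $5/2$, $4+\eta$, $x_5$, and give the six parts to depots $1,1,2,4,5,5$. This shows that
\begin{equation}\label{e3}
F\le2L+2q.
\end{equation}
Each cell outside $[0,5]$ is feasible for depot 1 or 5. By (\ref{e1}), each cell of $[0,5]$ costs at most $q-0.1+2.5^2/y_3<q$ for depot 3. Hence $H_1<\infty$.

\emph{A grid cover uses at least five drones of depots $2,3,4$ on $[0,5]$.} Restrict the cover to $[0,5]$. Depots 1 and 5 cannot serve a whole cell there. It suffices to show that, for $k\le4$, a zone with $k$ drones has at most $k$ cells.

For depot 3, the zone has length at most $1.1k<k+1$. For depot 2, (\ref{e2}) and Lemma \ref{l1}(d) show that $[0,2]$ and all cells $[g,g+1]$ with $g\ge2$ are infeasible. If its zone starts at $g\ge0$, the first drone therefore ends before $g+2$. By induction, the $k$th drone ends before $g+k+1$. Depot 4 is symmetric.

\emph{These drones are expensive.} Consider any of the depots $2,3,4$. We have $r\ge q/2-4$ on $[0,5]$; for depot 2, this follows from $q<p_2(2,3)\le2r_2(2)+2$. Also $|r'|\le1/3$ at some point of $[0,5]$; for depot 2, this follows from the mean value theorem. On $[-17,22]$ we have $r\ge479$, so (\ref{e1}) gives $|r'|\le1/3+39/479<1/2$ there.

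A segment of length 17 containing a point $z\in[0,5]$ thus costs at least $2r(z)+17/2>q$. So each of the five drones covers a length $\ell<17$ and costs at least $q-8\ge2\ell+q-42$. It follows that $G_1\ge2L+5(q-42)$. By (\ref{e3}),
$$
\frac{G_1}{F}\ge1+\frac{3q-210}{2L+2q}\ge1+\frac{3q-210}{4q+18}\ge\frac74-\frac{56}{q}.
$$

Finally, $|x_2-2|\le r_2(2)/2\le q/4$, so all depot abscissas lie in $[x_1,x_5]$. If copies of the instance are placed end to end, no depot can serve a critical cell of another copy. Both estimates then add up over the copies.\qed
\end{proof}

In the continuous covers used in Theorems \ref{t1} and \ref{t2}, every drone covers a length of at least 1. The lower bounds thus remain valid if the continuous problem also has the minimum covered length $\delta$.

\section{Upper Bounds}
We need three auxiliary lemmas and a rounding step. Merging short tours is a classical way to relate their number to their total length \cite{Li}. On a line, one can also share a tour between its two neighbors.

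\begin{lemma}\label{l2}
Any cover can be transformed, without increasing its cost or its number of drones, into a cover in which any $k$ consecutive drones cost at least $2(k-1)q/3$ in total. We call such a cover \emph{reduced}.
\end{lemma}
\begin{proof}
Let drone $j$ have cost $c_j$ and cover a length $\ell_j\le c_j/2$. By Lemma \ref{l1}(b), its segment can be extended by $(q-c_j)/2$.

If $c_j+c_{j+1}\le q$, then drone $j$ can take over the segment of drone $j+1$. If $c_{j-1}+c_j+c_{j+1}\le2q$, then $\ell_j\le(q-c_{j-1})/2+(q-c_{j+1})/2$, and the neighbors of drone $j$ can share its segment. Each operation removes a drone without increasing the cost.

When neither operation applies, consecutive pairs cost more than $q$ and consecutive triples cost more than $2q$. Split $k\ge2$ consecutive drones into triples and at most two pairs. Their total cost exceeds $\lfloor2k/3\rfloor q\ge2(k-1)q/3$.\qed
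\end{proof}

If a proper cover of the barrier exists, the first and last cells of each zone are feasible for its depot. By convexity, so are the cells between them. In all statements about grids below, we may therefore assume that
\begin{equation}\label{e4}
\text{every cell is feasible for some depot.}
\end{equation}
Except in Theorem \ref{t5}, we scale the plane so that $\delta=1$ in the proofs.

\begin{lemma}\label{l3}
Assume (\ref{e4}). If a grid segment has a grid cover by $k$ drones, then each of its grid subsegments has a proper cover by at most $k$ drones.
\end{lemma}
\begin{proof}
Restrict the cover to the subsegment and treat each zone separately. Let $[g,g']$ be a zone with partition points $z_0<\dots<z_k$. If its first cell is infeasible for its depot, the first drone lies within this cell. Give the cell to one drone by (\ref{e4}), and continue with $[g+1,g']$, which has at most $k-1$ drones. Treat the last cell in the same way.

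We may now assume that both end cells are feasible. By convexity, so is every unit segment in $[g,g']$. If $g'-g\le k$, use one drone per cell. Otherwise, let $T(a)$ be the largest $b\le g'$ for which $[a,b]$ is feasible. The function $T$ is nondecreasing, and $T(a)\ge\min\{a+1,g'\}$. Put
$$
w_0=g,\qquad w_j=\min\{T(w_{j-1}),\,g'-k+j\},\quad j=1,\dots,k.
$$
Then $w_j\ge w_{j-1}+1$, and induction gives $w_j\ge\min\{z_j,\,g'-k+j\}$. Hence $w_k=g'$, and the points $w_j$ define a proper cover.\qed
\end{proof}

A \emph{chain} of $k$ drones is a cover $z_0<\dots<z_k$ of an arbitrary subsegment of the barrier.

\begin{lemma}\label{l4}
Assume (\ref{e4}). For a chain of $k$ drones, every grid segment in $[z_0,z_k]$ has a proper cover by at most $2k-1$ drones.
\end{lemma}
\begin{proof}
Cut the segment at $\lfloor z_j\rfloor$ and $\lceil z_j\rceil$ for $0<j<k$. There are at most $2k-1$ pieces. Each is a cell or lies in the segment of one drone.\qed
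\end{proof}

\noindent\textbf{Rounding step.} Given a cover of the barrier, call a drone \emph{light} if it costs at most $q-4\delta$, and \emph{heavy} otherwise. A \emph{block} is a maximal chain of heavy drones. Extend the segment of each light drone outward to the nearest nodes. It stays feasible by Lemma \ref{l1}(b). The total cost grows by at most $2\delta$ for each inner partition point adjacent to a light drone. Remove overlaps between the extended segments by deleting whole cells from them. It remains to cover at most one grid segment inside each block.

\subsection{Limited Number of Drones}
\begin{theorem}\label{t3}
(a) If $F(n)<\infty$, then $F(n)\le\frac32F$.

(b) If $q>4\delta$ and $H_\delta(n)<\infty$, then $H_\delta(n)\le\dfrac{2q}{q-4\delta}\,F$.
\end{theorem}
\begin{proof}
Take a reduced cover with $N$ drones and cost $W$. By Lemma \ref{l2}, it suffices to prove the bounds with $W$ in place of $F$.

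(a) If $N\le n$, then $F(n)\le W$. Otherwise, $F(n)\le nq\le(N-1)q\le3W/2$.

(b) Let there be $h$ heavy drones in $\kappa$ blocks, and $l$ light drones of total cost $W_0$. Then $h\le(W-W_0)/(q-4)$. The light drones form $\rho\le\kappa+1$ maximal chains. Since the cover is reduced, $l-\rho\le3W_0/(2q)$.

The rounding step and Lemma \ref{l4} give a proper cover by $\nu\le2h-\kappa+l$ drones. Therefore
$$
\nu-1\le2h+\frac{3W_0}{2q}\le\frac{2W}{q-4}.
$$
If $n<\nu$, then $H_1(n)\le nq\le(\nu-1)q$, and the bound follows.

If $n\ge\nu$, we use the cover just constructed. At most $l-\rho+2\kappa$ inner partition points are adjacent to light drones. So the cost is at most
$$
(2h-\kappa)q+W_0+\frac{3W_0}{q}+4\kappa\le2hq+2W_0\le\frac{2qW}{q-4},
$$
as required.\qed
\end{proof}

\subsection{Unlimited Number of Drones}
Lemma \ref{l4} adds a drone at every inner partition point. We now show that among any four consecutive points, one such drone can be avoided or made cheap.

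\begin{lemma}\label{l5}
Assume (\ref{e4}) and $\delta=1$. For a chain $z_0<z_1<z_2<z_3$, every grid segment in $J=[\lfloor z_0\rfloor,\lceil z_3\rceil]$ has a proper cover of cost at most $6q+202$.
\end{lemma}
\begin{proof}
The points $\lfloor z_j\rfloor$ and $\lceil z_j\rceil$ cut $J$ into at most seven pieces, each of which can be covered by one drone. If there are at most six, we are done. Otherwise, no $z_j$ is an integer, and the pieces are
$$
C_0,\ S_1,\ C_1,\ S_2,\ C_2,\ S_3,\ C_3.
$$
Here $C_j$ is the cell containing $z_j$, and $S_j\subset[z_{j-1},z_j]$ has integer length $s_j\ge1$.

If some depot is within distance 100 of some $z_j$, then $C_j$ can be covered at cost at most $\min\{q,202\}$, and we are done again. So assume that all these distances exceed 100.

A \emph{saving} is a grid cover of some $t$ consecutive pieces by fewer than $t$ drones. A saving gives a grid cover of $J$ by at most six drones, and then Lemma \ref{l3} completes the proof. Suppose that there is no saving.

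We first study one drone $j$ of the chain. Let $[a,b]$ be its segment and $(x,y)$ its depot. Put
$$
\alpha=\lceil a\rceil-a,\qquad\beta=b-\lfloor b\rfloor,\qquad s=s_j,\qquad\ell=b-a=\alpha+s+\beta.
$$
Since there is no saving, $C_{j-1}\cup S_j$ is infeasible, and two drones of this depot cannot cover $E=C_{j-1}\cup S_j\cup C_j$.

Let $P=1-r'(a)$ and $Q=1+r'(b)$. Then $P,Q\in[0,2]$ and $P+Q\ge2$. Within distance 3 of $a$ and of $b$, we have $r''\le1/97$ by (\ref{e1}). For $|u|,|v|\le3$, Taylor's formula gives
$$
p(a+u,b+v)\le q-Pu+Qv+(u^2+v^2)/194.
$$
Consequently,
\begin{equation}\label{e5}
[a+u,b+v]\text{ is feasible if }u^2+v^2\le5.8\text{ and }Pu-Qv\ge0.03.
\end{equation}
All pairs $(u,v)$ used below satisfy the first condition.

\smallskip
\emph{Claim 1: $\alpha<0.4$ or $\beta<0.4$.}

Suppose that $\alpha,\beta\ge0.4$. Then $\ell\ge1.8$ and $E\subseteq[a-0.6,b+0.6]$. By symmetry, assume $P\le Q$, so that $Q\ge1$.

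If $P\le0.6Q$, then $0.4Q-0.6P\ge0.04$. By (\ref{e5}), the segment $[a-0.6,b-0.4]$ is feasible, but it contains $C_{j-1}\cup S_j$.

If $P>0.6Q$, then $0.7Q-0.6P\ge0.1$ and $1.1P-0.6Q\ge0.06$. So $[a-0.6,b-0.7]$ and $[a+1.1,b+0.6]$ are feasible. They cover $E$ because $\ell\ge1.8$. Both cases give a saving.

\smallskip
\emph{Claim 2: if $a<x<b$, then $s\le2$ and $\alpha+\beta<0.6$. Moreover, in this case a segment is feasible whenever it lies in $[x-D,x+D]$ and has length at most $\ell-D^2/99$.}

Here $P,Q\in[1,2]$. If $\ell\ge4.2$, then $[a-1,b-2.1]$ and $[a+2.1,b+1]$ are feasible by (\ref{e5}) and cover $E$. Hence $\ell<4.2$, which gives $s\le4$ and $y>99$. By (\ref{e1}), a segment as in the claim costs at most $2y+\ell\le p(a,b)\le q$.

The segment $E$ has length $s+2$ and contains $x$. Its two halves cannot both be feasible, so
$$
\ell<\frac{s+2}{2}+\frac{(s+2)^2}{99}.
$$
For $s=1,2,3,4$, the right side is less than $1.6$, $2.2$, $2.8$, $3.4$, respectively. Since $\ell=\alpha+s+\beta$, the claim follows.

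\smallskip
\emph{Claim 3: if $\beta\ge0.6$, then $x\ge b$.}

By Claim 2, we only need to exclude $x\le a$. In this case $P\le1\le Q$. Put $\lambda=P/Q$. If $\lambda\le0.55$, then $[a-1,b-0.6]$ is feasible by (\ref{e5}), but it contains $C_{j-1}\cup S_j$.

If $0.55<\lambda\le1$, consider
$$
[a-1,\ b-\lambda-0.05]\qquad\text{and}\qquad[a+1.55-\lambda,\ b+0.4].
$$
The corresponding values of $Pu-Qv$ are $0.05Q$ and $(\lambda(1.55-\lambda)-0.4)Q\ge0.15Q$. So both segments are feasible. They cover $E$ because $\ell\ge1.6$. This proves the claim.

\smallskip
We now combine the claims. In the rest of the proof, the subscripts of $\alpha,\beta,\ell,x$ refer to drones of the chain. By Claim 1 and symmetry, we may assume $\alpha_2<0.4$. Then $\beta_1=1-\alpha_2>0.6$, and Claim 3 gives $x_1\ge z_1$.

By Lemma \ref{l1}(d), the segment $[z_1,z_1+\ell_1]$ is feasible for the depot of drone 1. Also $z_1+\ell_1\ge\lfloor z_1\rfloor+s_1+2\beta_1>\lceil z_1\rceil+s_1$. Thus two drones of this depot cover $S_1$, $C_1$ and the next $s_1$ cells. If $s_2\le s_1$, this is a saving. Hence $s_2\ge s_1+1$, and three cases are possible.

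\begin{enumerate}
\item[(\emph{a})] $x_2\le z_1$. By Lemma \ref{l1}(d), $[z_1-\ell_2,z_1]$ is feasible for the depot of drone 2. Since $\ell_2\ge s_1+1$, two drones of this depot cover $S_1\cup C_1\cup S_2$.
\item[(\emph{b})] $z_1<x_2<z_2$. By Claim 2, $s_2=2$ and $s_1=1$. The segment $S_1\cup C_1\cup S_2\cup C_2$ has length 5 and contains $x_2$. Since $5/3<2-25/99$, Claim 2 shows that three drones of one depot cover it.
\item[(\emph{c})] $x_2\ge z_2$. By Lemma \ref{l1}(d), $S_2$ stays feasible for the depot of drone 2 after a shift by one cell to the right. Two drones of the first depot cover $S_1$, $C_1$ and the first cell of $S_2$. These three drones form a grid cover of $S_1\cup C_1\cup S_2\cup C_2$.
\end{enumerate}
Each case gives a saving, a contradiction.\qed
\end{proof}

\begin{theorem}\label{t4}
If $q>4\delta$ and $H_\delta<\infty$, then $H_\delta\le\left(\dfrac74+\dfrac{61\delta}{q-4\delta}\right)F$.
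\end{theorem}
\begin{proof}
We first show by induction that a grid segment inside a chain of $k$ drones has a proper cover of cost at most $k(7q+202)/4$. For $k\le4$, this follows from Lemma \ref{l4}, because $2k-1\le7k/4$. For $k\ge5$, cut the segment at $\lfloor z_1\rfloor$ and $\lceil z_4\rceil$ into three parts, some of which may be empty. The left part needs one drone. The middle part costs at most $6q+202$ by Lemma \ref{l5}. The right part lies in a chain of $k-4$ drones.

Now take a reduced cover with $N$ drones and cost $W$, of which $W_0$ is due to light drones. The rounding step adds at most $2(N-1)\le3W/q$. There are at most $(W-W_0)/(q-4)$ heavy drones. Applying the estimate above to each block, we obtain
$$
H_1\le\frac{7q+202}{4(q-4)}(W-W_0)+W_0+\frac{3W}{q}\le\left(\frac74+\frac{61}{q-4}\right)W.
$$
It remains to take the infimum over reduced covers.\qed
\end{proof}

The instance in Theorem \ref{t2} depends on the step. The last theorem shows that this is unavoidable.

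\begin{theorem}\label{t5}
Fix an instance, and let $\delta\to0$ along any sequence of steps with $H_\delta<\infty$. Then $\limsup H_\delta\le\frac32F$.
\end{theorem}
\begin{proof}
Fix a cover with $N$ drones and cost $W$. For small $\delta$, the heavy drones are exactly those of cost $q$. Let $[a,b]$ be the segment of a heavy drone, $(x,y)$ its depot, and $E$ the smallest grid segment containing $[a,b]$. We claim that, for small $\delta$, every grid segment in $E$ has a proper cover of cost at most $2q+2\delta$.

If $y>0$, take any $w\in(a,b)$. If $y=0$ and $a<x<b$, take $w=x$. In both cases $p(a,w)<q$ and $p(w,b)<q$. So two drones of this depot cover $E$ for small $\delta$, and Lemma \ref{l3} applies.

Up to symmetry, the remaining case is $y=0$ and $x\le a$. Then $p(a',b')=2(b'-x)$ whenever $x\le a'\le b'$. If $x<a$ and $\delta$ is small, one drone covers all of $E$ except possibly the last cell, which takes one more drone. If $x=a$, the first cell of $E$ contains the depot and costs $2\delta$. The last cell takes one drone, and the part between these cells takes another. This proves the claim.

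Apply the rounding step, and number the drones of a block from $1$ to $k$. For small $\delta$, the segments $E$ of the even-numbered drones are disjoint, and we use the claim on them. What remains is at most one grid segment inside the segment of each odd-numbered drone. The block thus costs at most
$$
\lfloor k/2\rfloor(2q+2\delta)+\lceil k/2\rceil q\le\tfrac32kq+k\delta.
$$
Hence $H_\delta\le\frac32W+3N\delta$ for small $\delta$. Let $\delta\to0$, and then take the infimum over covers.\qed
\end{proof}

\section{Conclusion}
We have determined the asymptotic accuracy of the discretization used by algorithms $A_1$ and $A_2$ of \cite{ES}. Among instances for which the discretized problem is feasible, the worst-case ratio as $\delta/q\to0$ is $2$ for a limited number of drones and $7/4$ for an unlimited number. For a fixed instance and $\delta\to0$, the worst upper limits are $2$ and $3/2$. The examples have arbitrarily long barriers, so the loss is not an end effect.

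These lower bounds do not exclude an FPTAS that adapts the meeting points to the instance. They also depend on the range $q$ being a hard constraint. Indeed, move each partition point of a reduced cover to the nearest node and discard empty parts. Each path grows by at most $2\delta$, and the total cost grows by at most $\delta$ per inner point. By Lemma \ref{l2}, with range $q+2\delta$ the optimum over proper covers is at most $(1+\frac{3\delta}{2q})F(n)$.

Two questions remain open. The first is the least extra range that makes the error vanish as $\delta/q\to0$. The second is the exact worst-case ratio for coarse grids, where $\delta$ is comparable to $q$.

\end{document}
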